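\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[left=3cm,right=3cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathcal Q}
\newcommand{\one}{\mathbf 1}

\title{Kaminsky Type Functional Equations at a Single Random Age:\\ a Nonlinear Lau--Rao Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By the Lau--Rao theorem, lack of memory at one independent non-lattice random age already forces the exponential distribution. We study the same question for the generalized Kaminsky equations of Mulinacci and Ricci (2025), in which the residual survival function is an arbitrary distortion of the initial one. For a distribution with an eventually log-concave density and a continuous random age $T$, we find a necessary and sufficient condition for the distribution to be the only solution of its own equation at $T$: either $T$ takes arbitrarily small values, or an explicit family of integrals diverges. When $T$ is bounded away from zero and its distribution function varies regularly, with positive index, at its left endpoint, the condition says that the reciprocal of the hazard rate is not integrable at infinity. The threshold is then the Weibull shape $2$, and the Gompertz distribution lies beyond it. For continuous survival functions with a strictly decreasing diagonal, in any dimension, the weak equation at the single age $T$ implies the weak equation at every age whenever $T$ determines the distribution of the first failure. The same holds, with no further condition on that distribution, whenever $T$ has a non-increasing density. For smooth hazard rates of at most exponential growth, bivariate counterexamples show that the hazard rate threshold is sharp for this implication too.
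\end{abstract}

\section{Introduction}
In Kaminsky (1983), the lack-of-memory equation $\bar F(x+t)=\bar F(x)\bar F(t)$ is relaxed to
\begin{equation}\label{kam}
\bar F(x+t)=\bar F(t)\,\bar F(x)^{\phi(t)},\quad x,t\geq0,
\end{equation}
which adds the Gompertz distributions to the exponential ones. In Marshall and Olkin (2015), the same relaxation is applied to the bivariate equations of Marshall and Olkin (1967). In Mulinacci and Ricci (2025), the power is replaced by an arbitrary increasing bijection $d_t$ of $[0,1]$. Their weak equation, written here in dimension $n$ with $\one=(1,\dots,1)$, is
\begin{equation}\label{weak}
\frac{\bar F(\mathbf x+t\one)}{\bar F(t\one)}=d_t\left(\bar F(\mathbf x)\right),\quad \mathbf x\in[0,\infty)^n,\ t\geq0.
\end{equation}
For $n=2$, they identify (\ref{weak}) with the pseudo lack-of-memory property of Ricci (2024), and they derive from it the aging and the dependence of the residual lifetimes at every age.

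These equations impose one identity for each $t$. For the exponential distribution far less is needed. Two incommensurable values of $t$ suffice (Marsaglia and Tubilla, 1975), and so does the single identity
\begin{equation}\label{icfe}
\E\,\bar F(x+T)=c\,\bar F(x),\quad x\geq0,
\end{equation}
at a non-lattice random age $T$. This is the integrated Cauchy functional equation, solved in full generality in Lau and Rao (1982) after the work of Choquet and Deny (1960), Shimizu (1978) and Ramachandran (1979). A large part of the theory of characterizations rests on it (see Rao and Shanbhag, 1994). Random ages also arise in practice: pooling the contracts in force in a portfolio gives the residual lifetimes at a random duration.

\medskip
In this paper we ask whether one random age suffices in the presence of aging. The counterpart of (\ref{icfe}) is the nonlinear equation
\begin{equation}\label{rand}
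\E\,\bar F(\mathbf x+T\one)=D\left(\bar F(\mathbf x)\right),\quad \mathbf x\in[0,\infty)^n.
\end{equation}
If $\mathbf X$ has survival function $\bar F$ and is independent of $T$, it says that $\PP(\mathbf X>T\one)=D(1)$ and that the survival function of $[\mathbf X-T\one\mid\mathbf X>T\one]$ is obtained from $\bar F$ through the distortion $D/D(1)$. For $n=1$, every continuous and strictly decreasing survival function satisfies (\ref{rand}) for a suitable $D$, and the question is whether $D$ determines it. For $n\geq2$, the question is whether (\ref{rand}) implies (\ref{weak}).

The answer depends on the speed of aging. Our main result, Theorem \ref{main}, is a necessary and sufficient condition for uniqueness, valid for every continuous $T$ and every distribution with an eventually log-concave density. Uniqueness always holds if $T$ takes arbitrarily small values; otherwise it is decided by an integral test. If, for instance, $T$ is uniform on $[1,2]$ and $\lambda$ is the hazard rate, the test reads
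$$\int^\infty\frac{ds}{\lambda(s)}=\infty .$$
So the Rayleigh distribution is determined by its equation, while the Weibull distributions with larger shape are not. The Gompertz distribution is determined by a continuous $T$ if and only if $T$ takes arbitrarily small values. This obstruction has no counterpart for (\ref{icfe}), where only lattice ages fail.

Theorem \ref{multi} deals with continuous multivariate survival functions with a strictly decreasing diagonal. It shows that (\ref{rand}) implies (\ref{weak}) whenever $T$ determines the distribution of $\min_iX_i$, and whenever $T$ has a non-increasing density. In particular, one exponential random age suffices for the characterization of Mulinacci and Ricci (2025). Proposition \ref{counter} provides bivariate counterexamples beyond the threshold, under regularity assumptions on $T$ and on $\lambda$.

The closest earlier results that we know concern exponential tails. In Gu and Lau (1984), equation (\ref{icfe}) is perturbed by an exponentially small relative error. In Diekmann and Kaper (1978) and in Aguerrea et al. (2012), uniqueness up to translation is proved for nonlinear convolution equations by linearizing at zero. For $n=1$, (\ref{rand}) is a convolution equation with nonlinearity $D^{-1}$, but $D^{-1}$ has infinite slope at zero as soon as the hazard rate tends to infinity. We use instead barrier arguments, of the kind that is standard for maximum principles, and the classical comparison of quasi-arithmetic means.

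Section \ref{prel} fixes the setting. Section \ref{univ} contains the a priori estimates and the uniqueness results that do not need log-concavity. The integral test is proved in Section \ref{aging}, and the multivariate equation is treated in Section \ref{multivariate}. Section \ref{concl} summarizes the results and their limits.

\section{Preliminaries and notation}\label{prel}
Throughout, $T$ is a random variable with values in $(0,\infty)$, $a\geq0$ is the smallest point of its support and $\mathcal L(r)=\E e^{-rT}$. We call $T$ \emph{continuous} if it has no atoms, and \emph{lattice} if $T\in\ell\mathbb N$ almost surely for some $\ell>0$. A property holds \emph{eventually} if it holds on some half-line $[s,\infty)$.

We fix a continuous and strictly decreasing survival function $\bar H$ on $[0,\infty)$, with $\bar H(0)=1$. Where they exist, its density and its hazard rate are denoted by $g$ and $\lambda=g/\bar H$. We set
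$$D(u)=\E\,\bar H\left(\bar H^{-1}(u)+T\right),\quad u\in(0,1].$$
By a \emph{solution} we mean a continuous non-increasing function $f:[0,\infty)\to(0,1]$, vanishing at infinity, such that
\begin{equation}\label{uni}
\E f(s+T)=D(f(s)),\quad s\geq0.
\end{equation}
The translates $\bar H(c+\cdot)$, $c\geq0$, are solutions. We say that \emph{$T$ determines $\bar H$} if there are no others. In that case $\bar H$ is the only solution with $f(0)=1$.

Given a solution $f$, we write $m=\bar H^{-1}\circ f$ and $\delta(s)=m(s)-s$. The function $m$ is continuous, non-decreasing and unbounded, so that
\begin{equation}\label{oneside}
\delta(s+t)\geq\delta(s)-t,\quad s,t\geq0.
\end{equation}
Equation (\ref{uni}) becomes
\begin{equation}\label{eqm}
\E\left[\bar H(m(s+T))-\bar H(m(s)+T)\right]=0,\quad s\geq0,
\end{equation}
and $f$ is a translate of $\bar H$ exactly when $\delta$ is constant.

\begin{remark}\label{back}
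If $\delta$ is eventually constant, then it is constant. Otherwise $\delta$ would have a last maximum point or a last minimum point $s$. There the integrand in (\ref{eqm}) would have a strict sign.
\end{remark}

\begin{remark}\label{lattice}
A lattice $T$ never determines $\bar H$, since $m(s)=s+\frac{\ell}{4\pi}\sin(2\pi s/\ell)$ satisfies (\ref{eqm}).
\end{remark}

We will use the following assumption.
\begin{itemize}
\item[(A)] $\bar H$ eventually has a density $g$, and $e^{\kappa s}g(s)$ is eventually non-increasing, where either $\kappa>0$, or $\kappa=0$ and $\E T^2<\infty$.
\end{itemize}
If $g$ is eventually log-concave, we denote by $\rho=-(\log g)'$ the function of Glaser (1980), the derivative being taken from the right. It is eventually non-decreasing and, since $g$ is integrable, eventually positive. Hence (A) holds in this case for every $T$.

\section{The generalized Kaminsky functional equation at a random age}\label{univ}

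\subsection{Behavior of the solutions at high ages}
We first show that a solution stays within a bounded age shift of $\bar H$, and that a non-constant shift keeps oscillating on intervals of bounded length.

\begin{lemma}\label{osc}
Assume (A) and let $f$ be a solution. Then $\delta$ is bounded. If $\delta$ is not constant, there exist $M\in\mathbb R$, $\eta\in(0,1]$ and $K>0$ such that $\delta\leq M$ eventually and
\begin{equation}\label{windows}
\lim_{L\to\infty}\ \max_{[L,L+K]}\delta=M,\qquad \min_{[L,L+K]}\delta\leq M-2\eta\quad\text{for all large }L.
\end{equation}
\end{lemma}

\begin{proof}
Choose $s_0$ such that (A) holds on $[m(s_0),\infty)$, and $0<t_1<t_2$ with $p=\PP(t_1\leq T\leq t_2)>0$. With $A=e^{\kappa(t_2+1)}$ we have
\begin{equation}\label{gdecay}
g(v+z)\leq Ae^{-\kappa z}g(v+t_2+1),\quad v\geq m(s_0),\ z\geq t_2+1.
\end{equation}
The function
$$k(y)=e^{-y}+e^{-\kappa y}\PP(T>y)+\int_y^\infty e^{-\kappa z}\PP(T>z)\,dz$$
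is positive, non-increasing and, by (A), integrable on $(0,\infty)$. Let $\sigma_K=\frac{2A}{pt_1}\int_{K-t_2}^\infty k$ and take any $K\geq t_2+1$ with $\sigma_K\leq1/2$. For $L\geq s_0$ define
$$\psi(s)=\frac{2A}{pt_1}\int_{K-t_2}^{K+L-s}k(y)\,dy\quad\text{for }s\leq L+t_2,\qquad \psi(s)=0\quad\text{for }s>L+t_2.$$
Then $\psi$ is continuous and non-increasing, $0\leq\psi\leq\sigma_K$, and
\begin{equation}\label{gain}
\psi(s)-\psi(s+t)\geq\frac{2A}{p}\,k(K+L-s),\quad s<L,\ t\in[t_1,t_2].
\end{equation}

\emph{Step 1.} We claim that
\begin{equation}\label{minpr}
\delta(s)\geq\min_{[L,L+K]}\delta-\sigma_K,\quad s_0\leq s\leq L.
\end{equation}
Let $s^*$ minimize $\delta+\psi$ on $[s_0,L+K]$. It is enough to show that $s^*\geq L$. Suppose not, and put $v=m(s^*)$ and $y=K+L-s^*$. For $t\leq y$ we have $m(s^*+t)\geq v+t+\psi(s^*)-\psi(s^*+t)$. For $t>y$ we have $m(s^*+t)\geq m(s^*+y)\geq v+y$. By (\ref{gain}), the left-hand side of (\ref{eqm}) at $s^*$ is therefore at most
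$$-2Ak(y)g(v+t_2+1)+\int_y^\infty g(v+z)\PP(T>z)\,dz .$$
This is negative by (\ref{gdecay}), a contradiction. From (\ref{minpr}) and (\ref{oneside}) we get $\delta(L)\leq\delta(s_0)+K+1/2$. Thus $M=\sup_{[s_0,\infty)}\delta$ is finite.

\emph{Step 2.} Let $M_L=\max_{[L,L+K]}\delta$ and $\Delta=M-M_L$. We claim that
\begin{equation}\label{maxpr}
\delta(s)\leq M_L+\Delta/2,\quad s_0\leq s\leq L.
\end{equation}
If this fails, then $\Delta>0$ and the maximum of $\delta-\Delta\psi$ on $[s_0,L+K]$ exceeds $M_L$. It is thus attained at some $s^*<L$ with $\delta(s^*)>M_L$. Define $v$ and $y$ as before. For $t\leq y$ we have $v\leq m(s^*+t)\leq v+t-\Delta(\psi(s^*)-\psi(s^*+t))$. For $t>y$ we have $m(s^*+t)\leq v+t+\Delta$. The left-hand side of (\ref{eqm}) at $s^*$ is then at least
$$2A\Delta k(y)g(v+t_2+1)-\Delta g(v+y)\PP(T>y)>0,$$
again a contradiction.

\emph{Step 3.} By (\ref{maxpr}), $M-M_L\leq2(M-\delta(s))$ for all $s\in[s_0,L]$. Hence $M_L\to M$. Since $\delta(L+K)\geq M_L-K$, the function $\delta$ is also bounded below. If it is not constant, Remark \ref{back} gives $s_1\geq s_0$ and $\eta\in(0,1]$ with $\delta(s_1)\leq M-3\eta$. Taking $K$ so large that also $\sigma_K\leq\eta$, we obtain the second part of (\ref{windows}) from (\ref{minpr}).
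\end{proof}

\subsection{Sufficient conditions for uniqueness}

\begin{proposition}\label{suff}
Under (A), $T$ determines $\bar H$ in each of the following cases:
\begin{enumerate}
\item $a=0$;
\item $T$ is not lattice and $\liminf_{s\to\infty}g(s+1)/g(s)>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Suppose that $\delta$ is not constant. Take $M,\eta,K$ from Lemma \ref{osc} and put $u=M-\delta$, so that $u(s+t)\leq u(s)+t$. There is $s_0$ such that, for $s\geq s_0$, we have $u(s)\geq0$ and (\ref{eqm}) reads
\begin{equation}\label{harm}
\E\left[w_s(T)\left(u(s+T)-u(s)\right)\right]=0,\qquad w_s(t)=\int_0^1g\big((1-\theta)(m(s)+t)+\theta m(s+t)\big)d\theta,
\end{equation}
where $w_s$ is positive and non-increasing.

\emph{Case 1.} Choose $t_1\in(0,\eta)$ with $p=\PP(t_1\leq T\leq\eta)>0$, and $\nu>0$ with $p(e^{\nu t_1}-1)>1$. Let $s_2>s_0+\eta$ satisfy $u(s_2)\geq2\eta$. Then $u\geq\eta$ on $[s_2-\eta,s_2]$. For $\varepsilon>0$, let $s^*$ minimize $(u(s)+\varepsilon)e^{-\nu s}$ on $[s_0,s_2]$, and put $U=u(s^*)+\varepsilon$.

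If $s^*<s_2-\eta$, then $u(s^*+t)-u(s^*)$ is at least $U(e^{\nu t}-1)$ for $t\leq\eta$, and at least $-U$ for $t>\eta$. The expectation in (\ref{harm}) would be at least $Uw_{s^*}(\eta)\left[p(e^{\nu t_1}-1)-1\right]>0$. Hence $s^*\geq s_2-\eta$ and, letting $\varepsilon\downarrow0$,
$$u(s)\geq\eta e^{-\nu(s_2-s)},\quad s_0\leq s\leq s_2.$$
For every large $s$ we can choose $s_2$ in $[s,s+K]$. Thus $u\geq\eta e^{-\nu K}$ eventually, which contradicts the first part of (\ref{windows}).

\emph{Case 2.} We have $w_s\leq g(m(s))$. Since $\delta$ is bounded, for each $R$ there is $c_R>0$ such that $w_s\geq c_R\,g(m(s))$ on $[0,R]$ for all large $s$. So (\ref{harm}) gives
$$c_R\,\E\left[u(s+T);\,T\leq R\right]\leq u(s).$$
Take $s_j\to\infty$ with $u(s_j)\to0$. By the last inequality, for each $t$ in the support of $T$ there are $t_j\to t$ with $u(s_j+t_j)\to0$. By induction, the same is true when $t$ is a finite sum of points of the support.

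As $T$ is not lattice, these sums are asymptotically dense at infinity (Feller, 1971, Section V.4a). Hence there are $R'$ and a finite set of such sums that meets $[y-\eta,y-\eta/4]$ for every $y\in[R',R'+K]$. From $u(s_j+y)\leq u(s_j+t_j)+y-t_j$ we obtain $u<2\eta$ on $[s_j+R',s_j+R'+K]$ for large $j$. This contradicts the second part of (\ref{windows}).
\end{proof}

For exponential $\bar H$, the function $D$ is linear and (A) requires no moment of $T$. Case 2 and Remark \ref{lattice} then reduce to the Lau--Rao theorem for positive continuous survival functions.

In the next result the monotone density is that of $T$, and $\bar H$ need not have a density at all.

\begin{proposition}\label{mono}
Let $T$ have a non-increasing density on $(0,\infty)$. Then every solution with bounded $\delta$ is a translate of $\bar H$.
\end{proposition}

\begin{proof}
If $f$ were constant on a maximal interval $[s,s']$ with $s<s'$, we would have $\E f(s+T)>\E f(s'+T)$, because $\PP(T\leq s'-s)>0$. This contradicts (\ref{uni}), so $f$ is strictly decreasing. The function $\zeta=f^{-1}-\bar H^{-1}=-\delta\circ f^{-1}$ is then continuous and bounded on $(0,f(0)]$.

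Let $\Phi$ and $\varphi$ be the distribution function and the density of $T$. For $0<w<u\leq f(0)$, put $\alpha(w)=f^{-1}(w)-f^{-1}(u)$ and $\beta(w)=\bar H^{-1}(w)-\bar H^{-1}(u)$. At $s=f^{-1}(u)$, equation (\ref{uni}) says that $\int_0^u\Phi(\alpha(w))dw=\int_0^u\Phi(\beta(w))dw$. That is,
\begin{equation}\label{layer}
\int_0^uk_u(w)\left(\zeta(w)-\zeta(u)\right)dw=0,\qquad k_u(w)=\int_0^1\varphi\big(\theta\alpha(w)+(1-\theta)\beta(w)\big)d\theta .
\end{equation}
The first integrand is bounded by $1$ in absolute value. The function $k_u$ is non-negative, non-decreasing and positive near $u$.

Let $c$ be the mean of $\zeta$ over $(0,f(0)]$ and put $Z(u)=\int_0^u(\zeta-c)$, so that $Z(0)=Z(f(0))=0$. Suppose that $\max Z>0$ and let $u$ be the first maximum point. Then $\zeta(u)=c$, and $\int_w^u(\zeta-\zeta(u))>0$ for all $w\in[0,u)$. Write $k_u=\int_0^\infty1_{\{k_u>y\}}dy$. Each non-empty set $\{k_u>y\}$ is an interval with right endpoint $u$. By Fubini's theorem the first integral in (\ref{layer}) is positive, a contradiction. In the same way $\min Z<0$ is impossible. Hence $\zeta\equiv c$.
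\end{proof}

\section{Aging and uniqueness}\label{aging}
For $r>0$ and $\varepsilon\in(0,1)$ let
$$N_\varepsilon(r)=\frac1r\log\frac{\mathcal L((1-\varepsilon)r)\,\mathcal L((1+\varepsilon)r)}{\mathcal L(r)^2}.$$

\begin{theorem}\label{main}
Let $T$ be continuous and let $\bar H$ have an eventually log-concave density $g$, with $\rho=-(\log g)'$. Then $T$ determines $\bar H$ if and only if either $a=0$ or
\begin{equation}\label{test}
\int^\infty N_\varepsilon(\rho(s))\,ds=\infty\quad\text{for every }\varepsilon\in(0,1).
\end{equation}
When both conditions fail, (\ref{uni}) is satisfied by a continuous survival function $f\neq\bar H$ with $f(0)=1$.
\end{theorem}

The case $a=0$ is contained in Proposition \ref{suff}. If $\rho$ is bounded, then (\ref{test}) holds, because $N_\varepsilon$ is continuous and positive, and Proposition \ref{suff} again gives uniqueness. In Subsections \ref{means}--\ref{nonuniq} we therefore assume that $a>0$ and $\rho(s)\to\infty$.

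\subsection{Comparison with exponential means}\label{means}
For a random variable $Z$ we consider the means
$$\Q[Z]=\bar H^{-1}\left(\E\bar H(Z)\right),\qquad \Q_r[Z]=-\frac1r\log\E e^{-rZ}.$$
Both are monotone in $Z$. The second commutes with the addition of constants and is non-increasing in $r$. Equation (\ref{eqm}) says that $\Q[m(s+T)]=\Q[m(s)+T]$. We put $T_\theta=\min(T,a+\theta)$ and $q(r)=\Q_r[T_1]$. The function $q$ is non-increasing, with values in $[a,a+1]$.

Let $\E_r$ and $\mathrm{Var}_r$ refer to the distribution of $T$ weighted by $e^{-rT}/\mathcal L(r)$. These distributions decrease stochastically in $r$. In particular, $\tau(r)=\E_rT\geq a$ is non-increasing. For $\phi$ bounded, or Lipschitz with constant less than $1$, set
$$\Gamma_r(\phi)=\frac1r\log\E_re^{-r\phi(T)}+\E_r\phi(T).$$
The functional $\Gamma_r$ is convex and non-negative, and it vanishes on constants. If $T'$ is an independent copy of $T$ under $\E_r$, then
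\begin{align}
\Q_r[T+\phi(T)]&=\Q_r[T]+\E_r\phi(T)-\Gamma_r(\phi),\label{id1}\\
\Gamma_r(\phi)+\Gamma_r(-\phi)&=\frac1r\log\E_r\cosh\left(r\phi(T)-r\phi(T')\right).\label{id2}
\end{align}
For $\phi(t)=\varepsilon t$, the quantity (\ref{id2}) equals $N_\varepsilon(r)$. Hence $N_\varepsilon(r)$ increases with $\varepsilon$, and
\begin{equation}\label{lip}
\Gamma_r(\phi)\leq N_\varepsilon(r)\quad\text{whenever $\phi$ is $\varepsilon$-Lipschitz.}
\end{equation}

\begin{lemma}\label{tools}
Let $r\geq1$, $\theta\in(0,1]$ and $\varepsilon\in(0,1)$.
\begin{enumerate}
\item Let $Z$ take values in an interval on which $g$ is log-concave. If $\rho\geq r$ there, then $\Q[Z]\leq\Q_r[Z]$. If $\rho\leq r$ there, then $\Q[Z]\geq\Q_r[Z]$.
\item If $z(t)-t/2$ is non-decreasing, then $0\leq\Q_r[z(T)]-\Q_r[z(T_\theta)]\leq C_\theta e^{-\theta r/4}$. Moreover, $\E_r[T;T>a+\theta]\leq C_\theta e^{-\theta r/4}$. The constant $C_\theta$ depends neither on $z$ nor on $r$.
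\item $\mathrm{Var}_r(T)\leq C_\varepsilon N_\varepsilon(r)$, and $e^{-br}=o(N_\varepsilon(r))$ as $r\to\infty$, for every $b>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. This is the usual comparison of means (Hardy et al., 1952, Chapter III). Write $\bar H(z)=\Psi(e^{-rz})$, so that $\Psi'(e^{-rz})=g(z)e^{rz}/r$. Then $\Psi$ is convex in the first case and concave in the second, and Jensen's inequality applies.

2. We have $0\leq\E e^{-rz(T_\theta)}-\E e^{-rz(T)}\leq e^{-rz(a+\theta)}$, while
$$\E e^{-rz(T)}\geq\PP(T\leq a+\theta/2)\,e^{-rz(a+\theta/2)}.$$
Since $z(a+\theta)-z(a+\theta/2)\geq\theta/4$, the first claim follows. For the second, use the last display with $z(t)=t$, together with the fact that $(1+t)e^{-rt}$ decreases in $t$.

3. Since $r\geq1$,
$$N_\varepsilon(r)=\frac1r\log\E_re^{r\varepsilon(T-T')}\geq\log\E_re^{\varepsilon(T-T')}\geq\log\left(1+\varepsilon^2\mathrm{Var}_r(T)\right).$$
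The first claim follows because $\mathrm{Var}_r(T)\leq\E_1T^2<\infty$. As $T$ has no atoms, $[a,a+b/4]$ contains two disjoint closed intervals of positive probability. Since $\mathcal L(r)\leq e^{-ra}$, each of them has weighted probability at least $ce^{-br/4}$, with $c>0$. Hence $\mathrm{Var}_r(T)\geq c'e^{-br/2}$ with $c'>0$.
\end{proof}

\subsection{Divergence implies uniqueness}
Suppose that (\ref{uni}) has a solution with non-constant $\delta$. We show that (\ref{test}) fails, by bounding the integral of $\Gamma_r(\delta(s+\cdot))$ in $s$ from below and from above. Take $M,\eta,K$ from Lemma \ref{osc}, and let $B=\sup|\delta|$ and $R=\max(2K+3,\,B+a+1)$. The constants $C$ below may depend on $\delta$ and $T$, but not on $r$ or on the position of the intervals.

\emph{Step 1: lower bound.} We claim that there are $\varepsilon\in(0,1/2]$ and $\theta\in(0,1]$ such that, for all $r\geq1$ and all intervals $J$ of length $R$ far enough to the right,
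\begin{equation}\label{lower}
N_\varepsilon(r)\leq C\int_J\Gamma_r(\delta(s+\cdot))\,ds+Ce^{-\theta r/4}.
\end{equation}
Let $\chi$ be a smooth probability density supported in $[0,\eta/4]$, and put $\tilde\delta(s)=\int\chi(y)\delta(s+y)dy$. The first two derivatives of $\tilde\delta$ are bounded. By (\ref{oneside}) and (\ref{windows}), every far interval of length $K+1$ contains a point where $\tilde\delta\geq M-3\eta/4$ and a point where $\tilde\delta\leq M-7\eta/4$. Hence every far interval of length $2K+2$ contains, for each choice of sign, a point where $\pm\tilde\delta'\geq\eta/(2K+2)$.

Consequently there are $c,\theta\in(0,1]$ and $\varepsilon\in(0,1/2]$, independent of $J$, and points $y_\pm$ with $[y_\pm,y_\pm+1]\subset J$, such that the functions $\phi_\pm(t)=c\,\tilde\delta(y_\pm+t)$ are $\frac12$-Lipschitz and satisfy $\pm\phi_\pm'\geq\varepsilon$ on $[a,a+\theta]$. By the convexity and non-negativity of $\Gamma_r$,
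$$\Gamma_r(\phi_\pm)\leq\int\chi(y)\,\Gamma_r(\delta(y_\pm+y+\cdot))\,dy\leq\|\chi\|_\infty\int_J\Gamma_r(\delta(s+\cdot))\,ds .$$
Let $\hat\phi_\pm$ agree with $\phi_\pm$ on $[a,a+\theta]$ and continue linearly with slope $\pm\varepsilon$. By (\ref{id1}) and part 2 of Lemma \ref{tools},
$$\Gamma_r(\hat\phi_\pm)\leq\Gamma_r(\phi_\pm)+Ce^{-\theta r/4}.$$
Write $\hat\phi_\pm(t)=\pm(\varepsilon t+\zeta_\pm(t))$, with $\zeta_\pm$ non-decreasing. Chebyshev's inequality for similarly ordered functions and Jensen's inequality give
$$\E_re^{-r\hat\phi_\pm(T)}\geq\E_re^{\mp r\varepsilon T}\cdot e^{\mp r\E_r\zeta_\pm(T)}.$$
This means that $\Gamma_r(\hat\phi_\pm)\geq\Gamma_r(t\mapsto\pm\varepsilon t)$. Adding the inequalities for the two signs proves (\ref{lower}).

\emph{Step 2: upper bound.} For large $x$ put
\begin{equation}\label{grid}
x_j=x+jR,\qquad J_j=[x_j,x_{j+1}),\qquad r_j=\rho(x_j)\geq1,\qquad j\geq0.
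\end{equation}
Let $j\geq1$, $s\in J_j$ and $r=r_{j-1}$. Then $m(s)\geq x_{j-1}$ and $m(s)+T_1\leq x_{j+2}$. By part 1 of Lemma \ref{tools} and (\ref{eqm}),
$$m(s)+q(r_{j+2})\leq\Q[m(s)+T_1]\leq\Q[m(s)+T]=\Q[m(s+T)]\leq\Q_r[m(s+T)].$$
We expand the last term by (\ref{id1}) and use $\Q_r[T]\leq q(r)+Ce^{-r/4}$. This gives
\begin{equation}\label{upper}
\Gamma_r(\delta(s+\cdot))\leq\E_r\delta(s+T)-\delta(s)+q(r_{j-1})-q(r_{j+2})+Ce^{-r/4}.
\end{equation}
Let $I_j(t)=\int_{x_j}^{x_j+t}\delta$. The integral of $\E_r\delta(s+T)-\delta(s)$ over $J_j$ equals $\E_{r_{j-1}}[I_{j+1}(T)-I_j(T)]$. Each $I_j$ is $B$-Lipschitz and vanishes at $0$. By the stochastic ordering, for $r'\geq r\geq1$,
$$|\E_rI_j(T)-\E_{r'}I_j(T)|\leq B\left(\tau(r)-\tau(r')\right),\qquad |\E_rI_j(T)|\leq B\tau(1).$$
Summation by parts now yields, for every $k$,
$$\sum_{j=1}^k\E_{r_{j-1}}\left[I_{j+1}(T)-I_j(T)\right]\leq3B\tau(1).$$
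The terms $q(r_{j-1})-q(r_{j+2})$ have sum at most $3$. Combining (\ref{lower}) and (\ref{upper}), we obtain
$$\sum_{j=0}^{k-1}\left[N_\varepsilon(r_j)-Ce^{-\theta r_j/4}\right]\leq C,$$
with $C$ independent of $k$ and of $x$. By part 3 of Lemma \ref{tools}, each bracket is at least $N_\varepsilon(r_j)/2$ once $x$ is large. Thus $\sum_jN_\varepsilon(\rho(x+jR))\leq2C$ for all large $x$. Integrating in $x$ over an interval of length $R$ shows that $\int^\infty N_\varepsilon(\rho(s))ds<\infty$.\qed

\subsection{Convergence implies non-uniqueness}\label{nonuniq}
Suppose that $\int^\infty N_\varepsilon(\rho(s))ds<\infty$. We may assume that $\varepsilon\leq1/2$. We use the notation (\ref{grid}), now with $R=a+3$. By Fubini's theorem we can choose a large $x$ with $\sum_jN_\varepsilon(r_j)<\infty$. By part 3 of Lemma \ref{tools}, the sequences $\mathrm{Var}_{r_j}(T)$ and $e^{-r_j/4}$ are summable too.

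\emph{Step 1: an approximate solution.} For $s\geq x$ let
$$\omega(s)=\frac{2\pi}{\tau(\rho(s))},\qquad A(s)=\int_x^s\omega,\qquad \psi(s)=b\cos A(s),\qquad b=\min\left(1,\frac{\varepsilon a}{2\pi}\right).$$
The function $\omega$ is positive, non-decreasing and at most $2\pi/a$. So $\psi$ is $\varepsilon$-Lipschitz and has no limit at infinity.

We claim that there is a summable sequence $(e_j)$ such that, for $j\geq1$, $s\in J_j$ and $|c|\leq1$,
\begin{equation}\label{approx}
\left|\Q[z(T)]-\left(s+c+\psi(s)+q(r_j)\right)\right|\leq e_j,
\end{equation}
both for $z(t)=s+c+t+\psi(s+t)$ and for $z(t)=s+c+t+\psi(s)$. In both cases $z(T)\geq x_{j-1}$ and $z(T_1)\leq x_{j+2}$. Lemma \ref{tools} gives
$$\Q_{r_{j+2}}[z(T_1)]\leq\Q[z(T)]\leq\Q_{r_{j-1}}[z(T_1)]+Ce^{-r_{j-1}/4}.$$
It remains to estimate $\Q_r[z(T_1)]$ for $r\in\{r_{j-1},r_{j+2}\}$. Put $\phi(t)=b\cos(A(s)+2\pi t/\tau(r))$ in the first case, and $\phi\equiv\psi(s)$ in the second. For $0\leq t\leq a+1$,
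$$|z(t)-(s+c+t+\phi(t))|\leq(a+1)\left(\omega(x_{j+2})-\omega(x_{j-1})\right),$$
and the right-hand side is summable in $j$. By part 2 of Lemma \ref{tools} and (\ref{id1}), up to errors that are summable in $j$, uniformly in $s$ and $c$, the mean $\Q_r[z(T_1)]$ equals
$$s+c+q(r)+\E_r\phi(T)-\Gamma_r(\phi).$$
Since $\phi(\tau(r))=\psi(s)$, Taylor's formula gives $|\E_r\phi(T)-\psi(s)|\leq C\,\mathrm{Var}_r(T)$. By (\ref{lip}), $0\leq\Gamma_r(\phi)\leq N_\varepsilon(r)$. Finally, $|q(r)-q(r_j)|\leq q(r_{j-1})-q(r_{j+2})$. All these bounds are summable, and (\ref{approx}) follows.

\emph{Step 2: an exact solution.} Extend $\bar H$ by $\bar H(v)=1-v$ for $v<0$. For a measurable function $m$, bounded below on $[s+a,\infty)$, let $\mathcal Sm(s)$ be the unique $v\in\mathbb R$ such that
$$\E\bar H(v+T)=\E\bar H(m(s+T)).$$
The operator $\mathcal S$ preserves the order, maps non-decreasing functions to non-decreasing functions, and fixes the functions $s\mapsto s+c$.

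Let $e(s)=e_j+e_{j-1}$ on $J_j$, $j\geq2$, and $\Theta(s)=\frac2a\int_s^\infty e$. Then $\Theta(s)\downarrow0$, and $\Theta(s)-\Theta(s+a)\geq2e_j$ on $J_j$. Choose $s_1\geq x_2$ with $\Theta(s_1)\leq1$, and put $m^\pm(s)=s+\psi(s)\pm\Theta(s)$ for $s\geq s_1$. Since $\Theta(s+T)\leq\Theta(s+a)$, the two forms of (\ref{approx}) give, for $s\in J_j$,
$$\Q[m^+(s+T)]\leq s+\Theta(s+a)+\psi(s)+q(r_j)+e_j\leq m^+(s)+q(r_j)-e_j\leq\Q[m^+(s)+T].$$
Thus $\mathcal Sm^+\leq m^+$. In the same way $\mathcal Sm^-\geq m^-$.

As $m^-$ is non-decreasing, the iterates $\mathcal S^km^-$ increase to a non-decreasing function $m$ with $m^-\leq m\leq m^+$. By dominated convergence, $\mathcal Sm=m$. The value $\mathcal Sm(s)$ involves $m$ only on $[s+a,\infty)$. So the identity $m=\mathcal Sm$ extends $m$, in steps of length $a$, to a non-decreasing function on $\mathbb R$ with $|m(s)-s|\leq2$. Since $m$ has at most countably many jumps and $T$ has no atoms, $\mathcal Sm$ is continuous, and hence so is $m$.

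Choose $s_2$ with $m(s_2)=0$. Then $f(s)=\bar H(m(s_2+s))$ is a solution with $f(0)=1$. It differs from $\bar H$, because $m(s)-s-\psi(s)\to0$. This completes the proof of Theorem \ref{main}.\qed

\subsection{The test in terms of the hazard rate}
Consider the following condition. It holds, for instance, if $a>0$ and $T$ has a density with a finite positive right limit at $a$.
\begin{itemize}
\item[(R)] $T$ is continuous, $a>0$, and $x\mapsto\PP(T\leq a+x)$ is regularly varying at $0$ with index $\beta>0$.
\end{itemize}
Under (R), Karamata's theorem (Feller, 1971, Section XIII.5) provides a constant $c_\beta>0$ such that
\begin{equation}\label{karamata}
\E e^{-r(T-a)}\sim c_\beta\,\PP(T\leq a+1/r),\quad r\to\infty.
\end{equation}

\begin{corollary}\label{hazard}
Assume (R) and let $\bar H$ have an eventually log-concave density. Then $T$ determines $\bar H$ if and only if $\int^\infty ds/\lambda(s)=\infty$.
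\end{corollary}

\begin{proof}
By (\ref{karamata}), $rN_\varepsilon(r)\to-\beta\log(1-\varepsilon^2)>0$. So (\ref{test}) is equivalent to $\int^\infty ds/\rho(s)=\infty$. Since $1/\lambda(s)=\int_0^\infty g(s+y)/g(s)\,dy$, we eventually have
$$\frac{1-e^{-\rho(s+1)}}{\rho(s+1)}\leq\frac1{\lambda(s)}\leq\frac1{\rho(s)},$$
and the two integrals converge or diverge together.
\end{proof}

\begin{example}
\begin{enumerate}
\item Pareto distributions, and Weibull distributions with shape less than $1$. By Proposition \ref{suff}, they are determined by every non-lattice $T$ with $\E T^2<\infty$.
\item Weibull distributions $\bar H(s)=e^{-s^\alpha}$ with $\alpha\geq1$. Under (R), they are determined if and only if $\alpha\leq2$.
\item Gompertz distributions $\bar H(s)=\exp(-\xi(e^{\gamma s}-1))$ with $\xi,\gamma>0$. A continuous $T$ determines them if and only if $a=0$. Indeed, $(\log\mathcal L)'=-\tau$ gives
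$$N_\varepsilon(r)\leq\tau((1-\varepsilon)r)-\tau((1+\varepsilon)r),\quad\text{so that}\quad\int_1^\infty N_\varepsilon(r)\frac{dr}r\leq\int_{1-\varepsilon}^{1+\varepsilon}\tau(r)\frac{dr}r<\infty.$$
Since $\rho'=\gamma(\rho+\gamma)$, condition (\ref{test}) fails for every $T$.
\end{enumerate}
\end{example}

\section{The weak multivariate Marshall--Olkin functional equation at a random age}\label{multivariate}
In this section $\bar F$ is a continuous survival function on $[0,\infty)^n$, with $\bar F(\mathbf 0)=1$, whose diagonal $\bar H(s)=\bar F(s\one)$ is strictly decreasing. Thus $\bar H$ is the survival function of the first failure. As observed in Mulinacci and Ricci (2025), evaluating (\ref{weak}) on the diagonal identifies $d_t$. Hence (\ref{weak}) is equivalent to
\begin{equation}\label{shift}
\bar F(\mathbf x+t\one)=\bar H\left(t+\bar H^{-1}(\bar F(\mathbf x))\right),\quad\mathbf x\in[0,\infty)^n,\ t\geq0.
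\end{equation}

\subsection{From one random age to all ages}

\begin{theorem}\label{multi}
Suppose that $T$ determines $\bar H$, or that $T$ has a non-increasing density on $(0,\infty)$. Then $\bar F$ satisfies (\ref{rand}) for some function $D$ if and only if it satisfies (\ref{weak}) for some family $(d_t)_{t\geq0}$.
\end{theorem}

\begin{proof}
Averaging (\ref{shift}) over $t$ gives (\ref{rand}). Conversely, assume (\ref{rand}). Its restriction to the diagonal shows that $D$ is the function defined in Section \ref{prel}. For fixed $\mathbf x$, the function $f(s)=\bar F(\mathbf x+s\one)$ satisfies
$$\bar H(s+\max_ix_i)\leq f(s)\leq\bar H(s+\min_ix_i).$$
So $f$ is a solution of (\ref{uni}) with bounded $\delta$. By assumption in the first case, and by Proposition \ref{mono} in the second, $f=\bar H(c+\cdot)$. Setting $s=0$ identifies $c$ and gives (\ref{shift}).
\end{proof}

One consequence is a characterization of the Gompertz distribution at a single random age, with the distortion left unspecified.

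\begin{corollary}
Under the assumptions of Theorem \ref{multi}, let $\bar F(x,y)=\bar F_1(x)\bar F_2(y)$. Then (\ref{rand}) holds for some $D$ if and only if the margins are both exponential, or both Gompertz with the same parameter $\gamma$.
\end{corollary}

\begin{proof}
These distributions satisfy (\ref{weak}). Conversely, (\ref{rand}) implies (\ref{weak}). Setting one coordinate equal to zero gives $\bar F_i(x+t)=\bar F_i(t)d_t(\bar F_i(x))$. Therefore $d_t(uv)=d_t(u)d_t(v)$, so that $d_t(u)=u^{\phi(t)}$. Both margins then satisfy (\ref{kam}) with the same $\phi$. By Kaminsky's theorem, $\phi(t)=e^{\gamma t}$, and the margins are exponential if $\gamma=0$ and Gompertz with parameter $\gamma$ if $\gamma>0$.
\end{proof}

\begin{remark}
Let $T$ be the time elapsed since the issue of a joint-life contract, drawn at random among all those ever issued. If contracts have been written at a non-decreasing rate up to the present, $T$ has a non-increasing density and Theorem \ref{multi} applies. If the portfolio was closed to new business $a>0$ years ago, the conclusion can fail, as we show next.
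\end{remark}

\subsection{Bivariate distributions beyond the threshold}
Theorem \ref{main} does not by itself give a bivariate counterexample, since the sections along the lines $x-y=\text{const}$ must fit together into a $2$-increasing function. The next result covers the Gompertz distributions and the Weibull distributions with shape greater than $2$.

\begin{proposition}\label{counter}
Assume (R). Let $\bar H$ be a univariate survival function whose hazard rate is eventually positive, non-decreasing and of class $C^2$, with $|\lambda'|+|\lambda''|=O(\lambda)$ and $\int^\infty ds/\lambda(s)<\infty$. For every large $s_0$ there is a continuous bivariate survival function, with diagonal $\bar H(s_0+\cdot)/\bar H(s_0)$, that satisfies (\ref{rand}) but not (\ref{weak}).
\end{proposition}

\begin{proof}
Write $z=(x,y)$, $s=(x+y)/2$ and $\Omega=[s_0,\infty)^2$. The symbol $\partial$ stands for the derivative along an arbitrary unit vector. For a continuous $\delta:\Omega\to[-1,1]$, define $u=\mathcal U\delta$, again with values in $[-1,1]$, by
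\begin{equation}\label{VW}
\E\bar H(V)=\E\bar H(W),\qquad V=s+T+\delta(z+T\one),\quad W=s+T+u(z).
\end{equation}

\emph{Step 1.} Let $\delta$ be of class $C^2$, with $|\delta|,|\partial\delta|,|\partial^2\delta|\leq1/4$. The assumptions imply that $\lambda\to\infty$ and that $\bar H'$ and $\bar H''$ are eventually bounded. So $u$ is of class $C^2$, by the implicit function theorem. We claim that, for large $s$,
\begin{equation}\label{onestep}
\begin{gathered}
|u(z)-\delta(z+a\one)|+|\partial u(z)-\partial\delta(z+a\one)|\leq\frac{C_0}{\lambda(s)},\\
|\partial^2u(z)|\leq\sup_{t\geq a}|\partial^2\delta(z+t\one)|+\frac{C_0}{\lambda(s)}.
\end{gathered}
\end{equation}
Here and below, all constants are independent of $\delta$, $z$ and $s_0$.

Put $Y=T-a$ and $\Lambda=\lambda(s)$. Let $V_0$ and $W_0$ be the values of $V$ and $W$ at $Y=0$. As functions of $Y$, both $V$ and $W$ have slope in $[1/2,3/2]$. Since $\log\lambda$ is non-decreasing and Lipschitz, the ratios $\bar H(V)/\bar H(V_0)$ and $\bar H(W)/\bar H(W_0)$ are at most $e^{-c\Lambda Y}$, and at least $c$ on $\{Y\leq1/\Lambda\}$, for some $c>0$. By (\ref{karamata}), the expectations of both ratios are comparable to $\PP(Y\leq1/\Lambda)$. Then (\ref{VW}) shows that $\log\bar H(V_0)-\log\bar H(W_0)$ is bounded. Hence
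$$\delta(z+a\one)-u(z)=V_0-W_0=O(1/\Lambda).$$

Let $\E_V$ and $\E_W$ denote expectations under the probabilities weighted by $\bar H(V)$ and by $\bar H(W)$. The same bounds and (\ref{karamata}) give, for each fixed $C$ and $j=0,1,2$,
$$\E_V\left[Y^je^{CY}\right]+\E_W\left[Y^je^{CY}\right]=O(\Lambda^{-j}).$$
Put $p=\partial s+\partial\delta(z+a\one)$. Then $\partial V$ is bounded and $\partial V=p+O(Y)$. It follows that each of the differences
\begin{gather*}
\lambda(V)-\lambda(V_0),\qquad \lambda(V)\partial V-\lambda(V_0)p,\qquad \lambda'(V)(\partial V)^2-\lambda'(V_0)p^2,\\
\lambda(W)-\lambda(V_0),\qquad \lambda'(W)-\lambda'(V_0)
\end{gather*}
is at most $C(1+\Lambda Y)e^{CY}$ in absolute value. Each therefore has a bounded second moment under both weighted probabilities.

Differentiating (\ref{VW}) once, we get
\begin{equation}\label{first}
\E_V[\lambda(V)\partial V]=\E_W[\lambda(W)]\,\partial W.
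\end{equation}
Since $\lambda(V_0)$ is comparable to $\Lambda$, this gives $\partial W=p+O(1/\Lambda)$, which completes the first line of (\ref{onestep}). Differentiating twice, we get
$$\E_V\left[(\lambda(V)\partial V)^2-\lambda'(V)(\partial V)^2-\lambda(V)\partial^2V\right]=\E_W\left[(\lambda(W)\partial W)^2-\lambda'(W)(\partial W)^2-\lambda(W)\partial^2u\right].$$
By (\ref{first}), the first terms on the two sides differ by a difference of variances, which is $O(1)$. The expectations of $\lambda'(V)(\partial V)^2$ and of $\lambda'(W)(\partial W)^2$ both equal $\lambda'(V_0)p^2+O(1)$. Thus
$$\E_W[\lambda(W)]\,\partial^2u=\E_V\left[\lambda(V)\,\partial^2\delta(z+T\one)\right]+O(1).$$
Both $\E_V\lambda(V)$ and $\E_W\lambda(W)$ equal $\lambda(V_0)+O(1)$, and the second line of (\ref{onestep}) follows.

\emph{Step 2.} Let $\delta_0(x,y)=b\left(\sin(2\pi x/a)-\sin(2\pi y/a)\right)$, with $b>0$ so small that $|\delta_0|,|\partial\delta_0|,|\partial^2\delta_0|\leq1/8$. Note that $\delta_0(z+a\one)=\delta_0(z)$. Put
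$$\Theta(s)=C_0\sum_{j\geq0}\frac1{\lambda(s+ja)},$$
which decreases to $0$, and take $s_0$ so large that $\Theta(s_0)\leq1/8$. Let $\mathcal K$ be the set of the functions $\delta\in C^2(\Omega)$ that vanish on the diagonal and satisfy
$$|\delta-\delta_0|\leq\Theta(s),\qquad|\partial\delta-\partial\delta_0|\leq\Theta(s),\qquad|\partial^2\delta|\leq1/8+\Theta(s).$$
This set is convex and contains $\delta_0$. Since $\Theta(s)=\Theta(s+a)+C_0/\lambda(s)$, (\ref{onestep}) shows that $\mathcal U$ maps $\mathcal K$ into itself. The closure of $\mathcal K$ under locally uniform convergence is compact, by the Arzel\`a--Ascoli theorem. On this closure $\mathcal U$ is continuous, by dominated convergence. The Schauder--Tychonoff theorem gives a fixed point in the closure.

\emph{Step 3.} For $\delta\in\mathcal K$, the function $m=s+\delta$ satisfies $m_x,m_y\geq1/4$ and $|m_{xy}|\leq1/4$. For large $s_0$ we therefore have
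$$\frac{\partial^2}{\partial x\partial y}\bar H(m)=\bar H(m)\left[\left(\lambda(m)^2-\lambda'(m)\right)m_xm_y-\lambda(m)m_{xy}\right]\geq0.$$
So $\bar H(m)$ is $2$-increasing and non-increasing in each variable on $\Omega$. These properties pass to the closure of $\mathcal K$. Taking for $\delta$ the fixed point, we see that
$$\bar F(x,y)=\bar H(m(s_0+x,s_0+y))/\bar H(s_0)$$
is a continuous bivariate survival function with the required diagonal. It satisfies (\ref{rand}), by (\ref{VW}) with $u=\delta$. If it satisfied (\ref{weak}), then by (\ref{shift}) $\delta$ would be constant on the line $x-y=a/2$. On that line, however, $\delta-\delta_0\to0$, while $\delta_0$ oscillates between $-2b$ and $2b$.
\end{proof}

\section{Conclusions}\label{concl}
We have extended the Lau--Rao characterization from the exponential distribution to distributions that age. For continuous random ages and eventually log-concave densities the answer is complete. Arbitrarily small ages always suffice, and ages bounded away from zero suffice exactly when (\ref{test}) holds. In every dimension, uniqueness for the first failure reduces the generalized weak equation to a single identity, and so does a non-increasing density of the random age.

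Two cases are not settled here. When the hazard rate is unbounded, we have no test for non-lattice ages that have atoms and are bounded away from zero. Moreover, the bivariate counterexamples require (R) and a smooth hazard rate, and we do not know whether they exist for every pair $(T,\bar H)$ for which univariate uniqueness fails.

\end{document}
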